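# Shuffling Turns the Less-Noisy Order into Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the shuffle model, users randomize their own values and the collector receives the reports in random order. Existing analyses measure leakage one kind of attack at a time. We determine when one shuffled locally private mechanism is asymptotically safer than another against all attacks at once, that is, for every prior on datasets and every bounded gain function. This happens exactly when the second mechanism is *less noisy* than the first in the sense of Körner and Marton. That condition concerns a single user and is strictly weaker than refinement. If it holds with a margin, the largest excess leakage is exponentially small in the number of users, with a bound that does not involve the sizes of the output alphabets. If it fails, we compute the exact limit of the excess for mechanisms that support frequency estimation. The same order describes single-target leakage against uninformed adversaries, single-target leakage against strong adversaries, and the accuracy of linear queries. For binary data, it follows that shuffled randomized response is asymptotically the safest mechanism of its accuracy against every adversary. For three or more values, no mechanism has this property.

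**Index Terms.** quantitative information flow, shuffle model, differential privacy, refinement, less-noisy order

## I. Introduction

Local differential privacy (LDP) lets each user protect her value without trusting the collector. The shuffle model [3], [4] adds anonymity by permuting the reports, which amplifies the privacy guarantee [5]–[7]. A designer must still choose the local mechanism, usually without knowing what an attacker will know or want.

Jurado, Gonze, Alvim and Palamidessi [1] brought quantitative information flow (QIF) to this setting. For shuffled $k$-ary randomized response ($k$-RR), they computed the probability that an uninformed adversary guesses one user's value. They also examined numerically the strong adversary, who knows all the other values. They warned that comparisons between mechanisms can depend on the adversary, and advised designing for the likeliest one.

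QIF has a comparison that needs no such choice. A channel $B$ *refines* $A$ if it leaks no more for any prior and gain function, or equivalently if it is a post-processing of $A$ [2]. But refinement is demanding, and standard LDP protocols are often incomparable under it [8]. We ask what refinement becomes when both mechanisms are followed by a shuffler.

It becomes the less-noisy order, which was introduced for broadcast channels [10]. If $A$ is less noisy than $B$, then $B=AT$ for a matrix $T$ that contracts second moments but may have negative entries. No one can apply such a matrix to a single report. We prove that, when the contraction is strict, applying it to many reports and shuffling cancels all but an exponentially small part of the negative mass.

### A. Contribution

- We characterize asymptotic refinement between shuffled LDP mechanisms, uniformly over all datasets. The resulting order coincides with those given by uninformed adversaries, by strong adversaries, and by utility (Theorem 6).
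- With a margin, we bound the excess leakage by an exponentially small quantity (Theorem 8). Faster decay is impossible in general. The main tool is a positivity result for permanents of matrices with entries of both signs (Lemma 13).
- We find the limit of the largest excess leakage between any two shuffled LDP frequency-estimation mechanisms (Theorem 9).
- We prove that a universally safest mechanism of given accuracy exists exactly when the attribute is binary (Theorem 10).

### B. Related Work

Amplification bounds [5]–[7] concern neighboring datasets. Mechanism-specific asymptotics were obtained by Su et al. [20], Takagi and Liew [19], and Shvets [16]. For binary inputs, Shvets identified the constant we call $J$, its relation to Fisher information, and the corresponding privacy curve. Our Propositions 4 and 5 are supporting extensions of these facts. Shvets also studied the deficiency of a statistic of a shuffled histogram for finitely many hypotheses [17], and the optimality of randomized response under a privacy constraint [18].

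Refinement between unshuffled private mechanisms is studied in [8], [9]. Makur [13] used refinement of the underlying channels to compare noisy permutation channels. Buscemi [14] recovered refinement from a min-entropy variant of the less-noisy order. Mu et al. [15] studied refinement for repeated observations of one binary secret. To our knowledge, the ordinary less-noisy order has not previously been identified with refinement after shuffling.

For i.i.d. samples, it is classical that Fisher information governs local asymptotic comparison [21]. Here the dataset is arbitrary, and Theorem 8 requires an error far below that of a Gaussian approximation. The Gaussian quantity in Theorem 9 comes from the comparison of linear normal experiments [22], [23].

We borrow localization by a pilot sample [21], [24], the privacy blanket [6], and matrix scaling [27]. Han and Niles-Weed [26] used permanents to compare shuffled and i.i.d. laws. The Gaussian estimate in Lemma 13 is in the spirit of McCullagh's approximation for nonnegative matrices [25]. Theorem 10 parallels results on universal optimality in the central model [28], [29], with privacy and utility exchanged.

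### C. Plan of the paper

Section II reviews background and Section III sets up the comparison. Section IV treats single-target attacks, and Section V treats all attacks. Sections VI and VII discuss the results and conclude. Proofs are in the Appendix.

## II. Preliminaries

### A. QIF

A channel $\mathsf C$ is a finite row-stochastic matrix. For a prior $\pi$ and a gain function $g$ with finitely many actions, the prior and posterior vulnerabilities are
$$V_g(\pi)=\max_w\sum_x\pi_xg(w,x),\qquad V_g[\pi\triangleright\mathsf C]=\sum_y\max_w\sum_x\pi_x\mathsf C_{xy}g(w,x).$$
All gains lie in $[0,1]$. Write $\mathrm{TV}$ for half the $\ell_1$ distance. Le Cam's randomization criterion [21], [22] states that
$$\sup_{\pi,g}\big(V_g[\pi\triangleright\mathsf C']-V_g[\pi\triangleright\mathsf C]\big)=\min_{\mathsf K}\max_x\mathrm{TV}\big((\mathsf{CK})_x,\mathsf C'_x\big),\tag{1}$$
where $\mathsf K$ ranges over channels. Both sides vanish exactly when $\mathsf C'$ refines $\mathsf C$.

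### B. Local mechanisms and the shuffler

Let $\mathcal K$ be a set of $k\ge2$ values. A *mechanism* $A$ is a channel with input set $\mathcal K$ and no zero column. It is $\epsilon$-LDP if $A_{\kappa y}\le e^\epsilon A_{\kappa'y}$ for all $\kappa,\kappa',y$. We call it LDP if this holds for some finite $\epsilon$, that is, if all its entries are positive.

A dataset $x\in\mathcal K^n$ has histogram $h(x)$ and *composition* $h(x)/n$. The channel $A^{[n]}$ applies $A$ independently to each entry and shuffles the reports. Releasing the histogram of the reports is equivalent [1].

### C. The less-noisy order

Distributions are row vectors and functions are column vectors. Let $\mathcal D$ be the set of distributions on $\mathcal K$, and let $\mathcal T=\{v\in\mathbb R^{\mathcal K}:\sum_\kappa v_\kappa=0\}$. When $\theta A$ has no zero entry, define the Fisher information
$$I_A(\theta)[v]=\sum_y\frac{(vA)_y^2}{(\theta A)_y},\qquad v\in\mathcal T.$$
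Inequalities between quadratic forms are pointwise, and $F[v,v']$ is the bilinear form of $F$.

The mechanism $A$ is *less noisy* than $B$, written $A\succeq B$, if every variable correlated with the input has at least as much mutual information with the output of $A$ as with that of $B$ [10]. By [11], [12],
$$A\succeq B\iff I_B(\theta)\le I_A(\theta)\ \text{ for all interior }\theta\in\mathcal D.$$
We say that $A\succeq B$ has *margin* $\eta\in(0,1]$ if $I_B(\theta)\le(1-\eta)I_A(\theta)$ for all such $\theta$. For LDP mechanisms these inequalities extend to all of $\mathcal D$ by continuity.

## III. QIF model for comparing shuffled mechanisms

**Definition 1 (Leakage gap).** The largest amount by which shuffled $B$ outleaks shuffled $A$ is
$$\Delta_n(A,B)=\sup_{\pi,g}\big(V_g[\pi\triangleright B^{[n]}]-V_g[\pi\triangleright A^{[n]}]\big).$$

The prior may correlate the users arbitrarily. The gain may concern any part of the dataset, and both may vary with $n$.

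**Example 2 (Running example).** Let $\mathcal K=\{0,1\}$, and let $B$ be randomized response with truth probability $3/4$. Let $A$ send a blank with probability $1/2$, and otherwise run randomized response with truth probability $9/10$. This $A$ is equivalent to optimized unary encoding with $\epsilon=\ln9$.

Neither mechanism refines the other. The LDP parameter of $A$ is larger, but a uniform bit is guessed with probability $0.75$ under $B$ and $0.7$ under $A$. Without shuffling, the gap tends to $1$: reward the adversary for guessing at least $72.5\%$ of a uniform dataset.

To measure utility, consider a query $\sum_iq(x_i)$ with $q:\mathcal K\to\mathbb R$. The statistic $\sum_if(y_i)$ of the reports is unbiased for it when $Af=q$.

**Definition 3 (Noise forms).** Let
$$\Sigma_A(\theta)[f]=\sum_\kappa\theta_\kappa\mathrm{Var}_{A_\kappa}(f)=\mathbb E_{\theta A}f^2-\mathbb E_\theta(Af)^2,\tag{2}$$
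$$N_A(\theta)[q]=\min_{f:\,Af=q}\Sigma_A(\theta)[f],\qquad J_A(\theta)[v]=\sup_f\big\{2vAf-\Sigma_A(\theta)[f]\big\},$$
with $\min\emptyset=\infty$.

Thus $nN_A(\theta)[q]$ is the least variance of such a statistic on a dataset of composition $\theta$.

**Proposition 4 (Duality).** If $\theta A$ and $\theta B$ have no zero entry, then
$$I_B(\theta)\le I_A(\theta)\iff N_A(\theta)\le N_B(\theta)\iff J_B(\theta)\le J_A(\theta).$$

In Example 2, put $t=2\theta_1-1$ and $v=(-1,1)$, and let $q$ be the indicator of $1$. Then
$$\frac1{I_A[v]}=\frac{25}{32}-\frac{t^2}2,\quad\frac1{I_B[v]}=1-\frac{t^2}4,\quad N_A[q]=\frac{17}{32}-\frac{t^2}4,\quad N_B[q]=\frac34.$$
So $A\succeq B$ with margin $7/32$.

## IV. Single-target leakage against uninformed and strong adversaries

A *single-target* gain depends only on the action and on the first user's value. Let $\nu$ be the prior of that value. We consider two kinds of adversary.

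- An *uninformed adversary at* an interior $\theta$ has prior $\theta^{\otimes n}$, so $\nu=\theta$. The case studied in [1] has $\theta$ uniform.
- A *strong adversary at* $\theta$ knows the other users' values, whose composition tends to $\theta$. Here $\nu$ is uniform.

Put $\bar g_w=\sum_\kappa\nu_\kappa g(w,\kappa)$ and $v_w=\big(\nu_\kappa(g(w,\kappa)-\bar g_w)\big)_\kappa\in\mathcal T$. Let $\mathcal W^*$ be the set of actions maximizing $\bar g_w$.

**Proposition 5 (Single-target leakage).** For an LDP mechanism $A$ and either kind of adversary,
$$\sqrt n\,\big(V_g[\pi\triangleright A^{[n]}]-V_g(\pi)\big)\longrightarrow\mathbb E\max_{w\in\mathcal W^*}Z_w.\tag{3}$$
Here $Z$ is centered Gaussian with covariances $F[v_w,v_{w'}]$, where $F=I_A(\theta)$ for the uninformed adversary and $F=J_A(\theta)$ for the strong one.

For guessing a uniform bit under randomized response with truth probability $p$, the uninformed advantage is asymptotic to $(2p-1)/\sqrt{2\pi n}$. The strong advantage is asymptotic to $(2p-1)/\sqrt{8\pi p(1-p)n}$ for every $\theta$. At $p=0.8$ and $n=201$, the latter gives vulnerability $0.5211$. This explains the nearly equal values $0.52111$ and $0.52116$ found in [1] for two different compositions.

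## V. Leakage against all adversaries

### A. The characterization

**Theorem 6 (Refinement after shuffling).** For LDP mechanisms $A$ and $B$, the following are equivalent.

1. $A\succeq B$.
2. $\Delta_n(A,B)\to0$.
3. For every uninformed adversary and single-target gain, the limit (3) for $B$ is at most that for $A$.
4. The same holds for every strong adversary and single-target gain.
5. $N_A(\theta)\le N_B(\theta)$ for all $\theta\in\mathcal D$.

Statement 1 implies statement 2 even if $A$ is not LDP. For arbitrary mechanisms, if statement 1 fails then $\liminf_n\Delta_n(A,B)>0$.

So attacks on one user under i.i.d. priors already decide the comparison for attacks on many users under correlated priors.

### B. An exponential bound

**Definition 7 (Leverage).** An LDP mechanism $A$ has *leverage at most* $\Lambda\ge1$ if
$$\big((vA)_y/(\theta A)_y\big)^2\le\Lambda\,I_A(\theta)[v]\quad\text{for all }\theta\in\mathcal D,\ v\in\mathcal T\text{ and }y.$$

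One can always take $\Lambda=1/\min A_{\kappa y}$, which is $e^\epsilon+k-1$ for $k$-RR. If $A$ is $\epsilon$-LDP and $\|vA\|_1\ge s\|v\|_1$ on $\mathcal T$, one can also take $\Lambda=(e^\epsilon/s)^2$, because $I_A(\theta)[v]\ge\|vA\|_1^2$. For unary encoding with fixed bit probabilities this is $O(k^2)$, although there are $2^k$ outputs.

**Theorem 8 (Exponentially small gap).** There are absolute constants $C,c>0$ with the following property. Let $A$ and $B$ be LDP with leverage at most $\Lambda$, let $B$ be $\epsilon$-LDP, and let $A\succeq B$ with margin $\eta$. Then, for all $n\ge1$,
$$\Delta_n(A,B)\le(Cn)^k\exp\Big(-\frac{c\,\eta^6\,n}{k^2\Lambda e^\epsilon}\Big).$$
If $B$ is LDP and $A$ is any mechanism with $A\succeq B$ with a margin, then $\Delta_n(A,B)\le e^{-\Omega(n)}$.

This error is small enough to transfer differential privacy. By (1), if $A^{[n]}$ is $(\epsilon',\delta')$-DP, then $B^{[n]}$ is $(\epsilon',\delta'+(1+e^{\epsilon'})\Delta_n)$-DP.

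In Example 2, shuffling therefore takes the gap from $1-o(1)$ to $e^{-\Omega(n)}$. The decay is no faster than exponential. Indeed, the parity of a uniform dataset is guessed from $B^{[n]}$ with probability $\frac12+\frac12\|uB\|_1^n$, where $u=(\frac12,-\frac12)$, and likewise for $A$. Hence
$$\Delta_n(A,B)\ge\tfrac12(0.5^n-0.4^n).$$
In particular, exact refinement fails for every $n$.

### C. The exact limit

Let $A$ and $B$ be LDP, and let the rows of $A$ be linearly independent, as frequency estimation requires. On the queries $\{Bf\}$ modulo constants, both $N_A(\theta)$ and $N_B(\theta)$ are finite and positive definite. Let $\lambda_i(\theta)$ be the eigenvalues of the first form relative to the second. Write $\mathcal N(\Sigma)$ for the centered Gaussian law with covariance $\Sigma$.

**Theorem 9 (Limit of the gap).** Under these hypotheses,
$$\lim_{n\to\infty}\Delta_n(A,B)=\max_{\theta\in\mathcal D}\mathrm{TV}\Big(\mathcal N(\mathrm{Id}),\ \mathcal N\big(\mathrm{diag}(\max\{1,\lambda_i(\theta)\})\big)\Big).$$

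An asymptotically worst attack tries to locate a few query answers within an ellipsoid. In Example 2 with the roles reversed, the largest variance ratio is $8/3$, so $\Delta_n(B,A)$ tends to about $0.233$.

### D. Universally optimal mechanisms

For $\ell>0$, let $\mathcal M_\ell$ be the class of mechanisms, LDP or not, with the following property. For some $n_0$, there is an unbiased estimator $\hat h$ with $\mathbb E\|\hat h-h(x)\|_2^2\le n_0\ell$ on every $x\in\mathcal K^{n_0}$. Call $B\in\mathcal M_\ell$ *universally optimal* if $\Delta_n(A,B)\to0$ for every $A\in\mathcal M_\ell$.

**Theorem 10 (Universal optimality).** For $k=2$, randomized response with $2p(1-p)/(2p-1)^2=\ell$ is universally optimal. Its gap is $e^{-\Omega(n)}$ against each $A\in\mathcal M_{\ell'}$ with $\ell'<\ell$. For $k\ge3$, no mechanism is universally optimal.

## VI. Discussion

- **The choice of adversary.** For general mechanisms, equivalence against the strong adversary need not imply equivalence against an uninformed one [1]. For shuffled LDP mechanisms it does, asymptotically, provided all compositions and single-target gains are considered.
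- **The mechanism $B$ must be LDP.** In Example 2, add a third value that both mechanisms report in the clear. The order $A\succeq B$ persists. An adversary who knows that all other users hold this value sees the target's report, so $\Delta_n\ge0.05$.
- **Leverage cannot be omitted.** In Example 2, let each user participate with probability $\beta/n$ and otherwise send a new blank. The margin and $\epsilon$ are unchanged. Yet distinguishing the two constant datasets gives a gap of at least $0.05\beta-O(\beta^2)$.
- **Limitations.** The constants and powers in Theorem 8 are not optimized, so it is not a numerical certificate for a given deployment. We prove no rate without a margin. We treat one message per user and finite alphabets.

## VII. Conclusion

After shuffling, comparison against all adversaries reduces asymptotically to the less-noisy order on the local mechanisms. One shuffled LDP mechanism is safer than another for every prior and gain precisely when it estimates no linear query more accurately, at any composition.

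## References

[1] M. Jurado, R. G. Gonze, M. S. Alvim, C. Palamidessi, "Analyzing the shuffle model through the lens of quantitative information flow," CSF, 2023.

[2] M. S. Alvim et al., *The Science of Quantitative Information Flow*, Springer, 2020.

[3] A. Bittau et al., "Prochlo: Strong privacy for analytics in the crowd," SOSP, 2017.

[4] A. Cheu et al., "Distributed differential privacy via shuffling," EUROCRYPT, 2019.

[5] Ú. Erlingsson et al., "Amplification by shuffling," SODA, 2019.

[6] B. Balle, J. Bell, A. Gascón, K. Nissim, "The privacy blanket of the shuffle model," CRYPTO, 2019.

[7] V. Feldman, A. McMillan, K. Talwar, "Hiding among the clones," FOCS, 2021.

[8] R. G. Gonze, N. Fernandes, H. H. Arcolezi, C. Palamidessi, N. Bielova, "Beyond epsilon: A principled QIF framework for local differential privacy," arXiv:2605.26465.

[9] K. Chatzikokolakis, N. Fernandes, C. Palamidessi, "Comparing systems: Max-case refinement orders and application to differential privacy," CSF, 2019.

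[10] J. Körner, K. Marton, "Comparison of two noisy channels," *Topics in Information Theory*, 1977.

[11] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1997.

[12] A. Makur, Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," arXiv:1609.06877.

[13] A. Makur, "Coding theorems for noisy permutation channels," arXiv:2007.07507.

[14] F. Buscemi, "Degradable channels, less noisy channels, and quantum statistical morphisms," arXiv:1511.08893.

[15] X. Mu, L. Pomatto, P. Strack, O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, 2021.

[16] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," arXiv:2602.09029.

[17] A. Shvets, "Simultaneous reconstruction of shuffled histograms from a retained statistic," arXiv:2603.13407.

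[18] A. Shvets, "Minimax binary counting under shuffle privacy," arXiv:2603.10073.

[19] S. Takagi, S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," arXiv:2601.19154.

[20] P. Su, H. Cheng, P. Wang, "Mutual information bounds in the shuffle model," arXiv:2511.15051.

[21] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[22] E. Torgersen, *Comparison of Statistical Experiments*, Cambridge University Press, 1991.

[23] O. H. Hansen, E. Torgersen, "Comparison of linear normal experiments," *Ann. Statist.*, 1974.

[24] M. Nussbaum, "Asymptotic equivalence of density estimation and Gaussian white noise," *Ann. Statist.*, 1996.

[25] P. McCullagh, "An asymptotic approximation for the permanent of a doubly stochastic matrix," arXiv:1205.5723.

[26] Y. Han, J. Niles-Weed, "Approximate independence of permutation mixtures," arXiv:2408.09341.

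[27] R. Sinkhorn, "A relationship between arbitrary positive matrices and doubly stochastic matrices," *Ann. Math. Statist.*, 1964.

[28] A. Ghosh, T. Roughgarden, M. Sundararajan, "Universally utility-maximizing privacy mechanisms," STOC, 2009.

[29] H. Brenner, K. Nissim, "Impossibility of differentially private universally optimal mechanisms," FOCS, 2010.

[30] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. AMS*, 1955.

## Appendix: Proofs

### 1) Auxiliary technical results

Vector norms are Euclidean and matrix norms are operator norms. The product $a\cdot\omega$ is bilinear. In Lemmas 13 and 14, all constants, including those in $O(\cdot)$, are absolute.

**Lemma 11 (Local limit theorem).** Let $A$ be LDP with $d+1$ outputs, and take datasets whose compositions tend to $\theta$. Let $p_n$ be the law of the first $d$ output counts, with mean $\mu_n$. Let $\phi$ be the density of $\mathcal N(\Sigma_A(\theta))$ in these coordinates. If $H_n\in\mathbb Z^d$ and $(H_n-\mu_n)/\sqrt n\to t$, then
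$$n^{d/2}p_n(H_n)\to\phi(t),\qquad n^{(d+1)/2}\big(p_n(H_n-e_y)-p_n(H_n)\big)\to-\partial_y\phi(t).$$
After adding independent uniform noise on $(-\frac12,\frac12)^d$, the centered and scaled counts converge to $\mathcal N(\Sigma_A(\theta))$ in total variation.

*Proof.* Each user's contribution takes the values $0,e_1,\dots,e_d$ with positive probability. Its characteristic function therefore has modulus at most $e^{-c_A|s|^2}$ on $[-\pi,\pi]^d$. Apply Fourier inversion, rescale by $\sqrt n$, and use the central limit theorem with dominated convergence. The difference inserts a factor $\sqrt n(e^{is_y/\sqrt n}-1)$, which is bounded by $|s_y|$ and tends to $is_y$. The last claim follows from Scheffé's lemma. ∎

**Lemma 12 (Integral formula).** For $a_1,\dots,a_m,b_1,\dots,b_m\in\mathbb R^k$,
$$\frac{\operatorname{per}[1+a_i\cdot b_j]}{m!}=\int_{\mathbb C^k}\prod_i(1+a_i\cdot\omega)\prod_j(1+b_j\cdot\bar\omega)\,d\mu(\omega),$$
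where $d\mu=\frac{(m+k)!}{\pi^km!}(1+|\omega|^2)^{-m-k-1}d\omega$. Also $\int(1+|\omega|^2)^md\mu=\binom{m+k}k$.

*Proof.* Let $(\zeta_0,\zeta)$ be a standard complex Gaussian vector in $\mathbb C^{1+k}$. By Wick's formula, the permanent equals $\mathbb E\prod_i(\zeta_0+a_i\cdot\zeta)\prod_j(\bar\zeta_0+b_j\cdot\bar\zeta)$. Substitute $\zeta=\zeta_0\omega$, with Jacobian $|\zeta_0|^{2k}$, and integrate out $\zeta_0$. The last claim follows from $\int(1+|\omega|^2)^{-k-1}d\omega=\pi^k/k!$. ∎

Fix $L\ge1$ and $0<\delta\le\frac12$, and put
$$\tau=\frac{c_0\delta^2}{kL},$$
where $c_0$ is a sufficiently small absolute constant. Given a symmetric matrix $0\le R\le(1-2\delta)\mathrm{Id}$, call a list $a_1,\dots,a_m\in\mathbb R^k$ *typical* if
$$\max_i|a_i|\le L,\qquad\Big|\frac1m\sum_ia_i\Big|\le\tau,\qquad\Big\|\frac1m\sum_ia_ia_i^\top-R\Big\|\le L\tau.$$

**Lemma 13 (Positivity of signed permanents).** If $m\tau^2\ge k\ln(2m)$ and the lists $(a_i)$ and $(b_j)$ are typical, then $\operatorname{per}[1+a_i\cdot b_j]>0$.

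*Proof. Step 1: centering.* Put $\rho=2\tau/\delta$ and $\xi=L\rho=2c_0\delta/k$. Both $\rho$ and $L\tau$ are at most $\xi$. For $|u|\le\rho$, define
$$F_a(u)=\frac{\sum_ia_i/(1+a_i\cdot u)}{\sum_i1/(1+a_i\cdot u)},$$
and define $F_b$ likewise. We have $|a_i\cdot u|\le\xi$ and $\frac{a_i}{1+a_i\cdot u}=a_i-\frac{a_ia_i^\top}{1+a_i\cdot u}u$. Hence
$$|F_a(u)|\le(1+\xi)\Big(\tau+\frac{1-2\delta+\xi}{1-\xi}\rho\Big)=\rho\Big(1-\frac{3\delta}2+O(\xi)\Big)\le\rho.$$
Brouwer's theorem, applied to $F_b\circ F_a$, gives $u,v$ in this ball with $v=F_a(u)$ and $u=F_b(v)$. Set
$$W=(1+u\cdot v)\mathrm{Id}-uv^\top,\qquad a_i'=\frac{a_i-v}{1+a_i\cdot u},\qquad b_j'=\frac{W(b_j-u)}{1+b_j\cdot v}.$$
Both new lists sum to zero, and expansion gives
$$1+a_i'\cdot b_j'=\frac{(1+u\cdot v)(1+a_i\cdot b_j)}{(1+a_i\cdot u)(1+b_j\cdot v)}.$$
This is a positive scaling of rows and columns, so it preserves the sign of the permanent.

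The new vectors have norm at most $2L$. Since $W=\mathrm{Id}+O(\xi^2)$ and the denominators are $1+O(\xi)$, their second-moment matrices are $R+O(\xi)$. In particular these matrices are at most $(1-\delta)\mathrm{Id}$. We now drop the primes.

*Step 2: the integral.* By Lemma 12, it suffices to show $\operatorname{Re}\int f>0$, where
$$f(\omega)=(1+|\omega|^2)^{-m-k-1}\prod_i(1+a_i\cdot\omega)\prod_j(1+b_j\cdot\bar\omega).$$
Let $\psi(\omega)=|\omega|^2+\operatorname{Re}(\omega^\top R\omega)$, so that $2\delta|\omega|^2\le\psi\le2|\omega|^2$. Put $G=\int e^{-m\psi}\ge(\pi/2m)^k$.

For $|\omega|\le1/(4L)$, expand each logarithm to second order. The linear terms cancel, $\sum_i|a_i\cdot\omega|^3\le2mL|\omega|^3$, and $k\le m\xi$. Therefore
$$f=e^{-m\psi+\mathrm{err}},\qquad|\mathrm{err}|=O\big(m(\xi+L|\omega|)|\omega|^2\big).\tag{4}$$

Let $r_1^2=8k/(\delta m)$ and $r_2=c_1\delta/L$. Choose $c_1$ small, and then $c_0$ much smaller. The hypothesis gives $m\ge k^3L^2\ln2/(c_0^2\delta^4)$, so $r_1\le r_2$. Since $m\psi\ge16k$ when $|\omega|>r_1$,
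$$\int_{|\omega|>r_1}e^{-m\psi/2}\le e^{-4k}\int e^{-m\psi/4}=(4e^{-4})^kG\le0.08\,G.\tag{5}$$
We split the integral into three regions.

- For $|\omega|\le r_1$, the error in (4) is $O(c_0)$, so $\operatorname{Re}f\ge\frac12e^{-m\psi}$. By (5), this region contributes at least $0.46\,G$.
- For $r_1<|\omega|\le r_2$, the error is at most $m\delta|\omega|^2\le m\psi/2$. By (5), this region contributes at most $0.08\,G$ in modulus.
- For $|\omega|>r_2$, centering and the AM–GM inequality give $\prod_i|1+a_i\cdot\omega|^2\le(1+(1-\delta)|\omega|^2)^m$, and likewise for $b$. Thus $|f|\le e^{-m\delta r_2^2/2}(1+|\omega|^2)^{-k-1}$. Since $m\delta r_2^2/2\ge10m\tau^2\ge10k\ln(2m)$, this region contributes at most $\pi^k(2m)^{-10k}\le0.01\,G$ in modulus.

The total is positive. ∎

**Lemma 14 (Simulation near a known composition).** Put $\sigma^2=c_2\delta\tau^2$, with $c_2$ a small absolute constant. Let $A$ and $B$ be LDP with leverage at most $L^2$, and suppose $I_B(\theta)\le(1-2\delta)^2I_A(\theta)$ at some $\theta\in\mathcal D$. For each $m\ge1$ there is a channel $\mathsf K_{\theta,m}$ such that
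$$\mathrm{TV}\big((A^{[m]}\mathsf K_{\theta,m})_x,B^{[m]}_x\big)\le(Cm)^ke^{-cm\tau^2}$$
for every $x\in\mathcal K^m$ whose composition $\varphi$ satisfies $I_A(\theta)[\varphi-\theta]\le\sigma^2$.

*Proof.* We may assume $m\tau^2\ge k\ln(2m)$, since otherwise the bound exceeds $1$ for $C\ge2$ and $c\le1$.

*A signed simulator.* The hypothesis shows that $vA=0$ implies $vB=0$. Choose an $I_A(\theta)$-orthonormal basis $(v_i)$ of $\mathcal T/\{v:vA=0\}$ that diagonalizes $I_B(\theta)$, with eigenvalues $\gamma_i^2$, where $0\le\gamma_i\le1-2\delta$. Put $P=\theta A$ and $Q=\theta B$. For the indices with $\gamma_i>0$, set
$$a(y)_i=\gamma_i^{1/2}\frac{(v_iA)_y}{P_y},\qquad b(z)_i=\gamma_i^{-1/2}\frac{(v_iB)_z}{Q_z},$$
and pad with zeros to dimension $k$. Under $P$ and $Q$ respectively, these vectors have mean zero and the same covariance $R=\mathrm{diag}(\gamma_i)$. The leverage bound gives $|a|,|b|\le L$.

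Define $T_{yz}=Q_z(1+a(y)\cdot b(z))$, whose rows sum to $1$. If $e_\kappa-\theta$ has coordinates $u_i$ in our basis, then $\mathbb E_{A_\kappa}a(y)_i=\gamma_i^{1/2}u_i$. Hence
$$(AT)_\kappa=Q+\sum_iu_iv_iB=B_\kappa.$$
Applying $T$ to reports $y_1,\dots,y_m$ and shuffling gives the signed measure $\Psi(y,z)Q^{\otimes m}(z)$, where
$$\Psi(y,z)=\operatorname{per}[1+a(y_i)\cdot b(z_j)]/m!.$$
This measure has total mass $1$ and is symmetric in $y$. Its average over $y\sim\bigotimes_iA_{x_i}$ is exactly $B^{[m]}_x$.

Let $\mathsf K_{\theta,m}(y,\cdot)$ be its normalized positive part. The total variation between the two is the negative mass. So the simulation error is at most $\mathbb E\Psi_-$, where $y\sim\bigotimes_iA_{x_i}$ and $z\sim Q^{\otimes m}$ are independent.

*Negative values are rare.* We have $|\mathbb E_{\varphi A}a|\le\sigma$. The leverage bound gives $|(\varphi A)_y/P_y-1|\le L\sigma$. Therefore $\mathbb E_{\varphi A}aa^\top$ is within $L\sigma$ of $R$, and is at most $(1-\delta)\mathrm{Id}$. Take $c_2\le\frac14$, so that $\sigma\le\tau/2$.

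For a unit vector $e$, the variables $e\cdot a(y_i)$ and $(e\cdot a(y_i))^2/L$ are bounded by $L$, and each family has average second moment at most $1$. Since $L\tau\le1$, Bernstein's inequality bounds the probability that a given one of the two averages deviates by $\tau/4$ from its mean by $2e^{-c_3m\tau^2}$. The same holds for $b(z_j)$.

Take a union bound over a $\frac14$-net of the unit sphere of size at most $9^k$. Outside these events both lists are typical, so Lemma 13 gives
$$\Pr(\Psi<0)\le8\cdot9^ke^{-c_3m\tau^2}.\tag{6}$$

*The second moment is controlled.* By independence and AM–GM,
$$\mathbb E\prod_i|1+a(y_i)\cdot\omega|^2\le\big(1+2\sigma|\omega|+(1-\delta)|\omega|^2\big)^m\le e^{m\sigma^2/\delta}(1+|\omega|^2)^m.$$
The corresponding expectation for $b$ is at most $(1+|\omega|^2)^m$. Lemma 12 and Minkowski's inequality give
$$(\mathbb E\Psi^2)^{1/2}\le\binom{m+k}k e^{c_2m\tau^2/2}.\tag{7}$$
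Take $c_2\le c_3/2$ and combine (6) and (7) by Cauchy–Schwarz. This yields $\mathbb E\Psi_-\le3^{k+1}(m+1)^ke^{-c_3m\tau^2/4}$. ∎

For the last lemma, let $A$ and $B$ be LDP, and suppose $vA=0$ implies $vB=0$. Put
$$M(\theta)[f]=N_A(\theta)[Bf].$$
We regard $M$ and $\Sigma_B$ as covariances on the zero-sum vectors indexed by the outputs of $B$. On this space $\Sigma_B$ is positive definite.

**Lemma 15 (Gaussian simulation).** The form $M$ is continuous, and $\Sigma_B-M$ depends on $\theta$ only through $\theta A$. Suppose $D(\theta)\ge0$ is continuous, depends only on $\theta A$, and satisfies $M+D\ge\Sigma_B$. Then
$$\limsup_n\Delta_n(A,B)\le\max_\theta\mathrm{TV}\big(\mathcal N(M(\theta)+D(\theta)),\mathcal N(\Sigma_B(\theta))\big).$$

*Proof.* Let $T_\theta f$ minimize $\mathbb E_{\theta A}f'^2$ subject to $Af'=Bf$. Then $T_\theta$ is a matrix depending continuously on $\theta A$, with $AT_\theta=B$ and $T_\theta\mathbf1=\mathbf1$. By (2),
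$$M(\theta)[f]=\Sigma_A(\theta)[T_\theta f],\qquad(\Sigma_B-M)(\theta)[f]=\mathbb E_{\theta B}f^2-\mathbb E_{\theta A}(T_\theta f)^2.$$
Since $\theta B=\theta AT_\theta$, the first claims follow.

Fix $\zeta>0$. Given the report histogram $H$, choose $\hat\theta\in\mathcal D$ minimizing $|\hat\theta A-H/n|$, and draw
$$Y=HT_{\hat\theta}+\sqrt n\,\mathcal N(D(\hat\theta))+\sqrt n\,\mathcal N(\zeta\,\mathrm{Id}),$$
using independent noises on the zero-sum space. Round all coordinates but the last, and choose the last to make the sum $n$. If the result is not a histogram, output an arbitrary one.

Take worst-case datasets along a subsequence attaining the limit superior of the error, with compositions $\theta_n\to\theta$. Then $\hat\theta A\to\theta A$ in probability, and
$$HT_{\hat\theta}-n\theta_nB=(H-n\theta_nA)T_{\hat\theta}.$$
Without its last noise term, $(Y-n\theta_nB)/\sqrt n$ therefore converges weakly to $\mathcal N(M+D)$, by the central limit theorem and Slutsky's lemma. Convolution with that term gives pointwise convergence of densities, hence convergence in total variation to $\mathcal N(M+D+\zeta\,\mathrm{Id})$.

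By Lemma 11, the smoothed histogram of $B$, scaled in the same way, converges in total variation to $\mathcal N(\Sigma_B)$. Rounding recovers that histogram and cannot increase total variation. Apply (1) and let $\zeta\to0$. ∎

### 2) Proofs of Sections III and IV

**Proof of Proposition 4.** We have
$$I_A(\theta)[v]=\sup_f\{2vAf-\mathrm{Var}_{\theta A}f\},\qquad\mathrm{Var}_{\theta A}f=\Sigma_A(\theta)[f]+\mathrm{Var}_\theta(Af).$$
Grouping the functions $f$ by $q=Af$ gives
$$I_A[v]=\sup_q\{2vq-N_A[q]-\mathrm{Var}_\theta q\},\qquad J_A[v]=\sup_q\{2vq-N_A[q]\}.\tag{8}$$
The queries modulo constants form the dual space of $\mathcal T$. On it, $N_A$ is a nonnegative quadratic form on a subspace and is infinite elsewhere, so it is closed and convex. Convex conjugation is an order-reversing involution on such functions. The term $\mathrm{Var}_\theta q$ is finite and common to $A$ and $B$, so the three inequalities are equivalent. ∎

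**Proof of Proposition 5.** Let $p$ be the law of the histogram of the other users' reports. Given the full histogram $H$, the expected gain of $w$ is $\bar g_w+S_n(v_w)$, where
$$S_n(v)=\mathbb E\Big[\frac{v_{x_1}}{\nu_{x_1}}\,\Big|\,H\Big]=\frac{\sum_y(vA)_y\,p(H-e_y)}{\sum_y(\nu A)_y\,p(H-e_y)}.$$
It suffices to show that $\sqrt nS_n(v)$ is bounded in $L^2$ and converges in law to $\mathcal N(F[v])$. Linearity in $v$ then gives joint convergence. Uniform integrability gives (3), because actions outside $\mathcal W^*$ have a fixed disadvantage.

For the uninformed adversary, $S_n(v)=\frac1n\sum_i(vA)_{y_i}/(\theta A)_{y_i}$. This is an average of centered i.i.d. variables of variance $I_A(\theta)[v]$, so both claims hold.

For the strong adversary, drop the last output coordinate. Since $vA$ sums to zero, Lemma 11 gives $\sqrt nS_n(v)\to(vA)\Sigma_A(\theta)^{-1}t$ whenever the centered and scaled histogram tends to $t$. By the extended continuous mapping theorem, the limit law is Gaussian with variance $(vA)\Sigma_A(\theta)^{-1}(vA)^\top=J_A(\theta)[v]$.

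For the $L^2$ bound, let $A$ be $\epsilon$-LDP, so that $A_\kappa\ge e^{-\epsilon}\nu A$. Each other user can then be viewed as sampling from $\nu A$ with probability $e^{-\epsilon}$. Reveal which $m$ users did so, together with the reports of the remaining non-targets. What is left is the uninformed problem with $m+1$ users. Jensen's inequality gives
$$\mathbb ES_n(v)^2\le I_A(\nu)[v]\,\mathbb E\frac1{m+1}\le\frac{e^\epsilon I_A(\nu)[v]}n.\qquad∎$$

### 3) Proofs of Section V

Let $U_s$ be the channel that replaces its input by a uniform value with probability $s\in(0,1)$. For any mechanism $A$, the mechanism $U_sA$ is LDP. It is also a post-processing of $A$: with probability $s$, replace the report by a sample from the average row. Thus
$$\Delta_n(A,B)\le\Delta_n(U_sA,B),\qquad I_{U_sA}(\theta)=(1-s)^2I_A(\theta U_s).\tag{9}$$

**Proof of Theorem 6.** Proposition 4 gives $1\Leftrightarrow5$.

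The limit (3) is monotone in $F$, by adding an independent Gaussian and applying Jensen's inequality. Conversely, for small $t>0$, the two-action gain $g(\pm,\kappa)=\frac12\pm tv_\kappa/\nu_\kappa$ has limit $t\sqrt{2F[v]/\pi}$. So statement 3 says $I_B\le I_A$ and statement 4 says $J_B\le J_A$. Both are equivalent to statement 1.

*Necessity of statement 1.* Let $A$ and $B$ be arbitrary, with $I_B(\theta)[v]>I_A(\theta)[v]$ at an interior $\theta$. Draw the dataset i.i.d. from either $\theta$ or $\theta+v/\sqrt n$.

For either mechanism, write $I$ for its Fisher information at $\theta$ in direction $v$. The log-likelihood ratio of the reports depends only on their histogram. By Taylor expansion and the central limit theorem, it is asymptotically normal with mean $\mp I/2$ and variance $I$. The total variation between the two output laws therefore tends to $2\Phi(\sqrt I/2)-1$, where $\Phi$ is the standard normal distribution function.

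This limit is strictly larger for $B$. By (1), the total variation for $B$ exceeds that for $A$ by at most $2\Delta_n$. Hence $\liminf\Delta_n>0$.

*Sufficiency of statement 1.* Let $B$ be LDP and let $A\succeq B$ be arbitrary. Put $A'=U_sA$ and $B'=U_sB$. By (9), $A'\succeq B'$. In particular, $vA'=0$ implies $vB=0$.

Write $B'=BP_s$, where $P_s=\mathrm{Id}+O(s)$ is the post-processing described above. Proposition 4 gives, uniformly in $\theta$ as $s\to0$,
$$N_{A'}(\theta)[Bf]\le N_{B'}(\theta)[Bf]\le\Sigma_{B'}(\theta)[P_s^{-1}f]=\Sigma_B(\theta)[f]+O(s)|f|^2.$$
Apply Lemma 15 to $(A',B)$, taking $D$ to be the positive part of the symmetric matrix $\Sigma_B-M$. Then $\Sigma_B\le M+D\le\Sigma_B+O(s)\mathrm{Id}$. So $\limsup_n\Delta_n(A',B)$ tends to zero with $s$, and (9) completes the proof. ∎

**Proof of Theorem 8.** The simulator spends some reports on learning the composition. It replaces them by samples from the data-independent part of $B$.

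*Removing a blanket.* Fix a row $B_0$ of $B$. Put $s=\eta e^{-\epsilon}/4$ and $\tilde B_\kappa=(B_\kappa-sB_0)/(1-s)$. Since $sB_0\le\frac\eta4B_\kappa$,
$$I_B\le I_{\tilde B}\le(1-\eta/4)^{-2}I_B\le(1-\eta/4)^2I_A.$$
Also $|(v\tilde B)_z/(\theta\tilde B)_z|\le\frac43|(vB)_z/(\theta B)_z|$, so $\tilde B$ has leverage at most $2\Lambda$. Lemma 14 therefore applies to $(A,\tilde B)$ at every $\theta$, with $L^2=2\Lambda$ and $\delta=\eta/8$.

*The simulator.* Given the shuffled reports of $A$:

1. Mark each report independently with probability $s$.
2. Among compositions of datasets of size $n$, choose $\hat\theta$ maximizing $\prod_{i\text{ marked}}(\hat\theta A)_{y_i}$.
3. Convert the $m$ unmarked reports with the channel $\mathsf K_{\hat\theta,m}$ for $(A,\tilde B)$.
4. Replace the marked reports by independent samples from $B_0$, and shuffle.

Marking reports has the same law as marking users. Condition on the marked users and their reports. Then $\hat\theta$ is fixed, and the unmarked reports keep their original independent laws. If step 3 were exact, the output would have law $B^{[n]}_x$, because $B_\kappa=sB_0+(1-s)\tilde B_\kappa$. It remains to check the hypothesis of Lemma 14 for the composition $\varphi$ of the unmarked users.

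*Accuracy of the estimate.* Let $\theta_0=h(x)/n$ and $d_H^2(P,P')=\sum_y(\sqrt{P_y}-\sqrt{P'_y})^2$. Since $\theta_0$ is a candidate in step 2, Markov's inequality and AM–GM give, for each candidate $\theta$,
$$\Pr(\hat\theta=\theta)\le\mathbb E\prod_{i\text{ marked}}\sqrt{\frac{(\theta A)_{y_i}}{(\theta_0A)_{y_i}}}\le\Big(1-\frac s2d_H^2(\theta A,\theta_0A)\Big)^n.$$
Similarly, $\varphi=\varphi'$ implies $\prod_{i\text{ unmarked}}\varphi'(x_i)/\theta_0(x_i)\ge1$, by nonnegativity of relative entropy. Therefore
$$\Pr(\varphi=\varphi')\le\Big(1-\frac{1-s}2d_H^2(\varphi',\theta_0)\Big)^n.$$
There are at most $(n+1)^k$ candidates of each kind, and $\Pr(m<n/2)\le e^{-n/8}$. So, except with probability
$$2(n+1)^ke^{-sn\sigma^2/48}+e^{-n/8},\tag{10}$$
we have $m\ge n/2$ and both squared distances are at most $\sigma^2/24$. Data processing and the triangle inequality then give $d_H^2(\varphi A,\hat\theta A)\le\sigma^2/6$.

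Put $t^2=I_A(\hat\theta)[\varphi-\hat\theta]$ and $r=\varphi A/\hat\theta A-1$. The leverage bound gives $|r|\le Lt$, so
$$d_H^2(\varphi A,\hat\theta A)=\mathbb E_{\hat\theta A}\frac{r^2}{(1+\sqrt{1+r})^2}\ge\frac{t^2}{4+2Lt}.$$
The right side increases with $t$, and $L\sigma\le1$. Hence $t\le\sigma$, as required.

The total error is at most (10) plus $(Cn)^ke^{-cn\tau^2/2}$. Both $s\sigma^2$ and $\tau^2$ are at least an absolute constant times $\eta^6/(k^2\Lambda e^\epsilon)$. By (1), the first claim follows.

*Arbitrary $A$.* Now take $s=\eta e^{-\epsilon}/8$. Since $\theta U_sB\le(1+\eta/8)\theta B$, equation (9) gives
$$I_B(\theta)\le(1+\eta/8)I_B(\theta U_s)\le\frac{(1+\eta/8)(1-\eta)}{(1-s)^2}I_{U_sA}(\theta)\le(1-\eta/2)I_{U_sA}(\theta).$$
Apply the first claim to $(U_sA,B)$ and use (9). ∎

**Proof of Theorem 9.** Let $\Gamma(\theta)$ be the total variation in the statement.

*Upper bound.* The rows of $A$ are independent, so Lemma 15 applies and $\theta A$ determines $\theta$. The form $M$ vanishes on $\{f:Bf\text{ is constant}\}$. On the $\Sigma_B$-orthogonal complement of this space, $\Sigma_B[f]=N_B[Bf]$. So the eigenvalues of $M$ relative to $\Sigma_B$ are the $\lambda_i$ together with zeros. In particular $\Gamma$ is continuous. Lemma 15 with
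$$D=\Sigma_B^{1/2}\big(\mathrm{Id}-\Sigma_B^{-1/2}M\Sigma_B^{-1/2}\big)_+\Sigma_B^{1/2}$$
gives $\limsup\Delta_n\le\max\Gamma$.

*Lower bound.* Fix an interior $\theta$ with $\Gamma(\theta)>0$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues above $1$. Choose queries with $N_B[q_i,q_j]=\mathbf1_{i=j}$ and $N_A[q_i,q_j]=\lambda_i\mathbf1_{i=j}$, and let $\mathbf q$ be the matrix with these columns. The ellipsoid
$$E=\Big\{z\in\mathbb R^r:\sum_i(1-\lambda_i^{-1})z_i^2\le\sum_i\ln\lambda_i\Big\}$$
is where the density of $\mathcal N(\mathrm{Id})$ is at least that of $\mathcal N(\mathrm{diag}(\lambda_i))$. Its probabilities under these two laws therefore differ by $\Gamma(\theta)$.

Give gain $1$ to $w\in\mathbb R^r$ if $w-h(x)\mathbf q\in\sqrt nE$, and gain $0$ otherwise. Only finitely many actions are distinct as functions of $x$. For the prior, draw $u\sim\mathcal N(t\,\mathrm{Id})$ on $\mathcal T$ and take a dataset whose histogram is nearest to $n\theta+\sqrt nu$. For fixed $u$, the rounding error is $O(1)$ as $n\to\infty$.

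Under $B$, use the unbiased statistics attaining $N_B(\theta)[q_i]$. By the central limit theorem, their expected gain tends to $\mathcal N(\mathrm{Id})(E)$.

Under $A$, center the smoothed histogram at $n\theta A$ and divide by $\sqrt n$. By Lemma 11 and dominated convergence, its joint law with $u$ converges in total variation to that of the observation $uA+\mathcal N(\Sigma_A(\theta))$. In this limit, the posterior of $u\mathbf q$ is Gaussian with covariance
$$\Sigma_t=\mathbf q^\top(J_A(\theta)+\mathrm{Id}/t)^{-1}\mathbf q,$$
where the inverse is taken on $\mathcal T$. By (8), $\Sigma_t\to\mathrm{diag}(\lambda_i)$ as $t\to\infty$.

Anderson's inequality [30] says that, among translates of a symmetric convex set, the centered one has the largest probability under a centered Gaussian. Enlarge $E$ by a factor $1+\zeta$ to absorb the rounding error. Then
$$\limsup_nV_g[\pi\triangleright A^{[n]}]\le\mathcal N(\Sigma_t)\big((1+\zeta)E\big).$$
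Letting $\zeta\to0$ and $t\to\infty$ gives $\liminf\Delta_n\ge\Gamma(\theta)$. Continuity extends this to all of $\mathcal D$. ∎

**Proof of Theorem 10.** Let $A\in\mathcal M_\ell$, and draw $n_0$ values i.i.d. from an interior $\theta$. Then $\hat hq/n_0$ is unbiased for $\theta q$. The Cramér–Rao inequality and (8) give
$$\mathbb E\,\mathrm{Var}(\hat hq\mid x)+n_0\mathrm{Var}_\theta q=\mathrm{Var}(\hat hq)\ge n_0\big(N_A(\theta)[q]+\mathrm{Var}_\theta q\big).$$
Summing over the indicators of the $k$ values yields
$$\operatorname{tr}N_A(\theta)\le\ell.\tag{11}$$

*The case $k=2$.* Let $B$ be the stated randomized response. It lies in $\mathcal M_\ell$, and $N_B(\theta)[q]=\frac\ell2(q_0-q_1)^2$ for every $\theta$. The form $N_A(\theta)$ is also a multiple of $(q_0-q_1)^2$, so (11) gives $N_A\le N_B$. Thus $A\succeq B$ by Proposition 4, and Theorem 6 applies.

If $A\in\mathcal M_{\ell'}$ with $\ell'<\ell$, then (8) gives
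$$\frac{I_B(\theta)}{I_A(\theta)}\le\frac{\ell'/2+\theta_0\theta_1}{\ell/2+\theta_0\theta_1}\le\frac{2\ell'+1}{2\ell+1}<1,$$
and Theorem 8 applies.

*The case $k\ge3$.* For $j=1,2$, let $A^j$ apply this randomized response to the values $0$ and $j$, and report all other values truthfully. Then $A^j\in\mathcal M_\ell$ and
$$N_{A^j}(\theta)=(\theta_0+\theta_j)\,\ell\,u_ju_j^\top,\qquad u_j=(e_0-e_j)/\sqrt2.$$
Suppose $B$ is universally optimal. Theorem 6 and Proposition 4 give $N_B(\theta)\ge N_{A^j}(\theta)$ for interior $\theta$ and both $j$. Let $\theta_0\to1$. By (11), a subsequence of $N_B(\theta)$ converges to a matrix $N$ with $\operatorname{tr}N\le\ell$ and $N\ge\ell u_ju_j^\top$. This forces $N=\ell u_ju_j^\top$ for both $j=1$ and $j=2$, a contradiction. ∎
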